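# ONLY FOUR GROUPS TOLERATE A MISMATCHED METRIC: INDEPENDENT RANKING AND COMMUNICATION IN GROUP COMPOSITION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalized quadratic neuron trained at small logit scale on a finite group's multiplication table ends on one real Fourier sector. For groups with $K\ge3$ nontrivial sectors, Anonymous (2026) proved that independent sector scores predict this winner almost surely exactly when the input sphere has metric weight $\omega=2$. The case $K=2$ was left open. We show that the characterization holds for all nontrivial finite groups except $C_2$, $C_3$, $C_4$ and $C_5$. It therefore extends to $S_3$ and $A_4$. It is false for $C_4$ and $C_5$, where independent scores are exact on an open interval of weights.

We also strengthen the conclusion by letting the sectors exchange bits before they are scored. Outside the four exceptions, at every $\omega\ne2$, the error is bounded away from zero unless at least $K-2$ bits are exchanged. If at most one sector is not a sign character, this count is optimal up to an additive logarithm. Otherwise no finite number of bits suffices. The latter case includes addition modulo every $n\ge6$.

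## 1 INTRODUCTION

Several representations compete for one neuron. How much must they know about one another to name the winner? The small-logit objective is a sum over representations, so one may hope that each can be scored alone. Anonymous (2026, Theorem 3.1) showed that the answer depends on the metric. Independent scores are exact at input weight $\omega=2$. At any other weight, reflecting a third sector can reverse the contest between two unchanged rivals.

That argument needs a third sector, and it does not determine how much shared information would repair the scores. We address both points.

**Two sectors: the group $S_3$.** The candidates are the sign character and a $2\times2$ matrix block. Once magnitudes are fixed, the sign character has two essentially different states, according to whether its term in the objective is positive or negative. The positive state looks better in every contest. If it always were, the matrix block could be scored by how many of the two states it beats, and independent scores would be exact. To refute them, we must find a contest that the negative state wins and the positive state loses.

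**One sector can measure the others.** Start a large sector, the *gate*, on a trajectory that stalls at a saddle, and give the other sectors a small amplitude $\eta$. They need time of order $1/\eta$ to grow. A displacement of order $\eta^3$ releases the gate in time of order $\log(1/\eta)$, so the gate wins unless it is tuned very precisely.

When $\omega\ne2$, normalization shifts the required tuning by a nonzero multiple of the other sectors' total objective, which has order $\eta^3$. The selector therefore performs an equality test between the gate's position and that total. This supplies the contest needed on $S_3$. It also supplies communication lower bounds on the larger groups.

**Two groups escape.** On $C_4$ and $C_5$, the magnitudes leave each sector only one phase. We prove that, for weights near two, the winner is monotone in the phase of the sector with the larger input imbalance. Monotonicity in this one phase is enough to construct exact scores.

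Theorem 3.1 gives the resulting classification of groups, and Theorem 4.1 gives the communication bounds. Complete proofs are in Appendices A–C.

## 2 The model and the class of communicating scores

We use the model of Anonymous (2026). Let $G$ be a nontrivial finite group. A neuron has inputs $a,b\in\mathbb R^G$ and output $c\in\mathbb R^G$, with $\|a\|^2+\|b\|^2=\|c\|^2=1$. Its logits on $(g,h)$ are $s^3(a_g+b_h)^2c$. Write $c^\circ$ for $c$ minus its mean. As $s\downarrow0$, cross-entropy descent becomes ascent on

$$f(a,b,c)=|G|^{-2}\sum_{g,h}a_gb_hc^\circ_{gh}.$$

With weight $\omega>0$ on the input sphere and weight one on the output sphere, the flow is

$$\dot a=(\nabla_af-2fa)/\omega,\qquad \dot b=(\nabla_bf-2fb)/\omega,\qquad \dot c=\nabla_cf-fc. \tag{1}$$

Ordinary normalization is $\omega=1$. Probabilities refer to the uniform law on the two spheres.

**Sectors.** Decompose

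$$\mathbb R[G]\cong\mathbb R\oplus\bigoplus_{j=1}^K M_{n_j}(\mathbb D_j),\qquad \mathbb D_j\in\{\mathbb R,\mathbb C,\mathbb H\}.$$

A *sector* is one of the $K$ nontrivial summands, taken in all three layers. If its blocks are $A,B,C$, it contributes a positive multiple of $\operatorname{Re}\operatorname{tr}(C^*BA)$ to $f$. It is a *sign sector* if its algebra is $\mathbb R$, and *continuous* otherwise. It is a *matrix sector* if $n_j\ge2$. The *masses* of a state are the squared norms of all summands in each layer, including the trivial summand.

**Results we use.** Three facts come from Anonymous (2026).

- **(F1)** Every trajectory of (1) converges to a critical point. Almost every trajectory converges to a positive local maximum. These maxima are the positive critical points supported on one sector with blocks of rank one over $\mathbb D_j$. The starts converging to the maxima of a given sector form an open set (Proposition 4.1 and Appendices A.4, C.6 and C.8 there). We write $S_\omega$ for the sector so selected.
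- **(F2)** For every $G$, the selector $S_2$ agrees almost surely with a measurable sector-local rule, as defined below (Theorem 3.1 there).
- **(F3)** $K\ge2$ if and only if $|G|\ge4$ (Proposition 3.2 there).

**Definition 2.1** ($k$-bit rules)**.** The masses are public. In each of $k$ rounds, the masses and the bits announced so far determine which sector speaks. That sector announces one bit, computed from its own blocks and the public information. Each sector then computes a real score from its own blocks, the masses and the transcript. The highest score wins, and a fixed priority breaks ties. Put

$$\mathrm{err}^*_k(\omega)=\inf\mathbb P[\text{rule}\ne S_\omega],\qquad \mathrm{bits}(G,\omega)=\inf\{k:\mathrm{err}^*_k(\omega)=0\}.$$

The first infimum runs over measurable $k$-bit rules, which may depend on $G$ and $\omega$. We set $\inf\emptyset=\infty$.

The $0$-bit rules are exactly the *sector-local* rules of Anonymous (2026). In this notation, the negative part of that paper's main theorem says that $\mathrm{bits}(G,\omega)\ge1$ when $K\ge3$ and $\omega\ne2$.

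## 3 Which groups admit independent ranking

**Theorem 3.1** (The exact range of the characterization)**.** *Let $G$ be a nontrivial finite group.*

*(i) If $G\notin\{C_2,C_3,C_4,C_5\}$, then $S_\omega$ is sector-local almost everywhere if and only if $\omega=2$. At every other weight, $\mathrm{err}_0^*(\omega)>0$.*

*(ii) There is an open interval containing $2$ such that, for every $\omega$ in it and every $G\in\{C_2,C_3,C_4,C_5\}$, a measurable sector-local rule agrees with $S_\omega$ almost surely.*

The groups $C_2$ and $C_3$ have one sector, so the content of (ii) concerns $C_4$ and $C_5$.

**With a matrix sector: hidden tuning.** A matrix sector can store output mass in a diagonal entry whose inputs vanish. That entry does not affect the contest. Moving mass between it and the gate tunes the gate without changing any public information.

On $S_3$, one tuning makes the gate lose to the positive state of the sign character and beat the negative state. Another does the opposite. No ordering of scores accounts for all four outcomes (Appendix B.3).

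**On $C_4$ and $C_5$: one monotone phase.** Improving a sector's phase helps it directly, and also perturbs its rival through the normalization. A rival near a saddle can amplify that perturbation by an arbitrarily large factor. Continuity in $\omega$ therefore does not prove (ii).

The amplification rate is governed by the rival's input imbalance. If we improve the phase of the more imbalanced sector, the direct effect grows at a strictly faster rate. Appendix C makes this comparison uniform over all masses. It then finishes with an order principle that holds at every weight once both sectors have positive objective.

**Scope.** Part (i) adds every non-Abelian group with two sectors, such as $S_3$, $A_4$ and $C_7\rtimes C_3$. Part (ii) shows that no further group can be added. Theorems 3.1 and 4.1 also hold for separately normalized inputs of weight $\omega/2$, which correspond to restricting (1) to $\|a\|=\|b\|$. All our witnesses are balanced, and our exact rules are correct at every labelled start with nonzero masses.

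## 4 Can a few exchanged bits restore exactness?

**Theorem 4.1** (Communication cost of a mismatched metric)**.** *Let $G\notin\{C_2,C_3,C_4,C_5\}$ be a nontrivial finite group, and let $\omega\ne2$.*

*(i) If $G$ has at least two continuous sectors, then $\mathrm{bits}(G,\omega)=\infty$. That is, $\mathrm{err}^*_k(\omega)>0$ for every $k$.*

*(ii) Otherwise,*

$$\max(1,K-2)\le \mathrm{bits}(G,\omega)\le K-1+\lceil\log_2(K-1)\rceil .$$

Part (i) covers $C_n$ for $n\ge6$, all groups of odd order at least seven, $A_4$, and $S_n$ for $n\ge4$. On these groups the cost is zero at $\omega=2$ and infinite at every other weight. For XOR on $d\ge2$ bits, part (ii) gives a cost of $2^d+O(d)$. On $S_3$ the cost is exactly one.

**Every sector can be pivotal at once.** The bound $K-2$ comes from a single start at which one sector beats the gate. Reflecting the output block of any one of the other $K-2$ sectors makes the gate win. An exact rule must hear from all of them.

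**Exact cross entropy.** At width one and fixed $\omega$, the endpoint label of continuous exact cross entropy differs from $S_\omega$ with probability tending to zero as $s\downarrow0$ (Anonymous, 2026, Proposition D.4). The errors of any rule against these two targets differ by at most that probability. Hence the optimal $k$-bit error under exact cross entropy converges to $\mathrm{err}^*_k(\omega)$, and every positive floor above persists at small scale.

## 5 Related Work

**Selectors and clocks.** The closest work is Anonymous (2026). We take from it the model, (F1)–(F3), the lift (2), and the idea of turning a finite witness into an error floor by isometries. Its witness comes from expanding the stable manifold of a positive mixed saddle. Ours comes from a saddle at objective zero, and its proof does not use that expansion.

He et al. (2026a,b) give selector formulas under restricted Abelian initializations. Selection by blow-up times in decoupled systems appears in Zhao et al. (2026) and Yarotsky et al. (2026). The scores in Theorem 3.1(ii) apply to a system that remains coupled.

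**Scores and communication.** Relations representable by comparing two independent scores are studied as Ferrers relations, or biorders (Riguet, 1951; Doignon et al., 1984). Our four-outcome obstruction is their forbidden pattern. The rectangle and fooling-set arguments are standard in communication complexity (Yao, 1979; Kushilevitz & Nisan, 1997). Our contribution is to realize these patterns in the basins of (1).

**Dynamical tools.** We use comparison for cooperative systems (Kamke, 1932) and shooting in the manner of Ważewski (1947). Controlling blow-up through concavity of a negative power of the norm goes back to Levine (1973).

## 6 Limitations

*The exceptional groups.* The interval in Theorem 3.1(ii) comes from compactness and is not explicit. We do not determine all sector-local weights on $C_4$ and $C_5$. In particular, $\omega=1$ remains undecided for these two groups.

*Size of the floors.* The error floors depend on $G$, $\omega$ and $k$, and we give no numerical values. They are compatible with very accurate approximate prediction. Theorem 4.1(ii) leaves a logarithmic gap.

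*Regime.* The results concern the leading flow and the small-scale limit of cross entropy. The exact rules are not claimed to be exact at positive scale.

## 7 Conclusion

The degree-matched weight is the only one that permits independent ranking, except on the cyclic groups of order at most five. On every other group, a mismatched weight lets one sector test the total objective of the rest against a prescribed value. Predicting the result takes about one bit per sector, and no finite number of bits is enough once two sectors are continuous.

## REFERENCES

Anonymous. Normalization couples what the objective separates: Representation selection in group composition networks. Submission to ICLR 2027, 2026.

J.-P. Doignon, A. Ducamp, and J.-C. Falmagne. On realizable biorders and the biorder dimension of a relation. *Journal of Mathematical Psychology*, 28:73–109, 1984.

J. He, L. Wang, S. Chen, and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026a.

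J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026b.

E. Kamke. Zur Theorie der Systeme gewöhnlicher Differentialgleichungen II. *Acta Mathematica*, 58:57–85, 1932.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

H. A. Levine. Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$. *Archive for Rational Mechanics and Analysis*, 51:371–386, 1973.

J. Riguet. Les relations de Ferrers. *Comptes Rendus de l'Académie des Sciences*, 232:1729–1730, 1951.

T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20:279–313, 1947.

A. C.-C. Yao. Some complexity questions related to distributive computing. In *STOC*, pp. 209–213, 1979.

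D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

J. Zhao, J. Wang, J. Yang, Z. Bai, and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.

## A CHANNELS AND THEIR LIFT

This appendix sets up the scalar system used in both directions.

A *channel* is one diagonal entry of one sector, taken in all three layers. Its coordinates lie in $\mathbb R$ if $\mathbb D_j=\mathbb R$, and in a fixed copy of $\mathbb C\subseteq\mathbb D_j$ otherwise. The block gradients are proportional to $B^*C$, $CA^*$ and $BA$. Hence the states supported on given channels and the trivial summand form an invariant set, and real channels stay real.

In orthonormal coordinates, channel $i$ contributes $\gamma_i\operatorname{Re}(\bar c_ia_ib_i)$ to $f$, where $\gamma_i>0$ depends only on its sector. Multiply its coordinates by $\gamma_i$, and put $m_i=\gamma_i^{-2}$.

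We lift the flow as in Anonymous (2026, equation (122)). Along a trajectory let $H=\exp\int f$. Multiply the inputs by $H^{2/\omega}$ and the output by $H$, and use a new time $t$ running at rate $1/(\omega H)$. This gives

$$a_i'=\bar b_ic_i,\qquad b_i'=\bar a_ic_i,\qquad c_i'=u\,a_ib_i,\qquad u=\omega r^{\varepsilon},\qquad \varepsilon=\omega/2-1, \tag{2}$$

where $r=H^{4/\omega}$ is the squared input norm and $r(0)=1$. The original trajectory corresponds to the maximal interval $[0,T)$ of (2) in $\{r>0\}$. Write

$$\rho_i=|a_i|^2+|b_i|^2,\qquad \sigma_i=|c_i|^2,\qquad f_i=\operatorname{Re}(\bar c_ia_ib_i).$$

Then $\rho_i'=4f_i$, $\sigma_i'=2uf_i$ and $f_i'\ge0$. The lifted trivial coordinates are constant. If $r_0$ is their input mass, then

$$r=r_0+\sum_i m_i\rho_i,\qquad \sum_i m_i\sigma_i\le r^{\omega/2}=ur/\omega. \tag{3}$$

The objective of the normalized state is $-(r^{-\omega/4})'/\omega$. It is nondecreasing, so $r^{-\omega/4}$ is concave.

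Suppose $r'>0$ at some time. The normalized limit then has objective $E>0$, so $H$ eventually grows exponentially in the original time. Thus $T<\infty$, $r\to\infty$ and

$$r^{-\omega/4}\sim\omega E\,(T-t). \tag{4}$$

The normalized limit satisfies $\bar b_ic_i=2Ea_i$, $\bar a_ic_i=2Eb_i$ and $a_ib_i=Ec_i$. Each channel therefore either vanishes there or has

$$|a_i|^2=|b_i|^2=2E^2,\qquad |c_i|=2E,\qquad \bar c_ia_ib_i>0. \tag{5}$$

A channel *wins* if it is the only one that survives. By (F1), the start then lies in the open basin of that channel's sector.

Put $\Sigma_i=(|a_i|^2,|b_i|^2,|c_i|^2,f_i)$. We say that $i$ *dominates* $j$ if $\Sigma_j\le\frac12\Sigma_i$. Vector inequalities are always entrywise.

**Lemma A.1** (A criterion for winning)**.** *Suppose $f_i>0$ at some time. Suppose also that every other channel either is dominated by $i$ at that time or is bounded on $[0,T)$. Then $i$ wins.*

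*Proof.* For the given function $u(t)$, each $\Sigma=(A,B,C,F)$ solves

$$\Sigma'=\big(2F,\;2F,\;2uF,\;uAB+C(A+B)\big).$$

This system is cooperative for $A,B,C\ge0$, and $\frac12\Sigma_i$ is a supersolution. Domination therefore persists.

From the given time on, $\rho_i$ grows at least linearly. If $r$ were bounded, (3) would keep the solution in a compact subset of $\{r>0\}$. Then $T=\infty$ and $\rho_i\to\infty$, a contradiction. So $r'>0$ at some time, and (4) and (5) apply. Bounded channels vanish after normalization. A dominated channel cannot survive, because all survivors have equal magnitudes. □

## B THE GATE AND THE LOWER BOUNDS

This appendix proves Theorem 3.1(i) and Theorem 4.1. Fix $\omega\ne2$, so that $\varepsilon\neq0$.

### B.1 An equality test inside the flow

The gate is a real channel $g$ with $a_g=\sqrt\delta\cosh y$, $b_g=\sqrt\delta\sinh y$ and $y(0)=1$. Let $R(t)=\sum_{i\ne g}m_i(\rho_i(t)-\rho_i(0))$. By (2), $y'=c_g$ and

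$$y''=\Phi(y,R):=\frac{\omega\delta}{2}\big[1+m_g\delta(\cosh2y-\cosh2)+R\big]^{\varepsilon}\sinh 2y .$$

Fix $\delta>0$ small. On $\{|y|\le2,\ |R|\le\frac14\}$, the bracket then lies in $[\frac12,2]$, and $\partial_y\Phi\ge v_0$ for some $v_0>0$.

Let $y_0$ solve $y_0'=-\big(2\int_0^{y_0}\Phi(s,0)\,ds\big)^{1/2}$ with $y_0(0)=1$. Then $y_0''=\Phi(y_0,0)$. Both $y_0$ and $\psi=-y_0'$ are positive and comparable to $e^{-\lambda t}$, where $\lambda^2=\partial_y\Phi(0,0)$. Also $\psi(0)=O(\sqrt\delta)$. Define

$$\alpha=-\frac4{\psi(0)}\int_0^\infty t\,\psi(t)\,\partial_R\Phi(y_0(t),0)\,dt .$$

The integrand has the sign of $\varepsilon$, so $\alpha\ne0$. This is where the mismatch enters.

Put $u_-=\min_{1/2\le r\le1}\omega r^\varepsilon$ and fix $0<\beta<\sqrt{u_-}$. For small $\eta>0$, consider starts made of the following channels:

- the gate, with $y=1$ and $c_g=-\psi(0)+q\eta^3$;
- a *rival* $d$, at $\eta(1,1,z_d)$;
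- any number of *bystanders* $j$, at $\frac\eta4(1,1,z_j)$;
- any number of small *inert* channels $(0,0,c)$, which are constant under (2).

Choose nonnegative trivial coordinates so that $\|a\|^2=\|b\|^2=\frac12$ and $\|c\|=1$. For small $\delta$ and $\eta$ this is possible, and $r_0\ge\frac12$.

Call $(q,z)$ *admissible* if all $|z_i|\le\beta$ and $\operatorname{Re}z_d\ge\beta/2$. When there are no bystanders, we also admit $z_d=-\beta$. Set

$$F=m_d\operatorname{Re}z_d+\frac1{64}\sum_jm_j\operatorname{Re}z_j,\qquad \Delta=q-\alpha F .$$

**Lemma B.1** (The gate)**.**

*(i) On a compact set of admissible parameters with $\Delta\ne0$, the gate wins everywhere once $\eta$ is small enough.*

*(ii) A continuous path of admissible parameters joining $\Delta<0$ to $\Delta>0$ contains, for every small enough $\eta$, a point at which the rival wins.*

*Proof.* (i) By compactness, it suffices to work near one parameter. Consider times $t\le\eta^{-1/2}$ before $|y|$ reaches $2$ or $|R|$ reaches $\frac14$. Here $u$ is bounded. Since (2) is quadratic, the rival and the bystanders remain $O(\eta)$, and their $f_i'$ are $O(\eta^4)$. Hence

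$$R(t)=4\eta^3Ft+O(\eta^4t^2).$$

In particular, $|R|$ does not reach $\frac14$. The function $Z=(y-y_0)/\eta^3$ satisfies

$$Z''=V(t)Z+J(t),\qquad Z(0)=0,\quad Z'(0)=q,$$

where

$$V=\int_0^1\partial_y\Phi\big(y_0+s(y-y_0),R\big)\,ds\ge v_0,\qquad J=\frac{\Phi(y_0,R)-\Phi(y_0,0)}{\eta^3}.$$

We have $J=O(t\,y_0(t))$, so $|J|\le C_1$ with $C_1$ independent of $\eta$. As $\eta\to0$, $Z$ converges in $C^1$ on bounded time intervals, uniformly in the parameters, to the solution of

$$Y''=\partial_y\Phi(y_0,0)\,Y+4Ft\,\partial_R\Phi(y_0,0),\qquad Y(0)=0,\quad Y'(0)=q .$$

The function $\psi$ solves the homogeneous equation. Therefore

$$\psi^2(Y/\psi)'=q\psi(0)+4F\int_0^ts\,\psi\,\partial_R\Phi(y_0,0)\,ds\;\longrightarrow\;\psi(0)\Delta .$$

Suppose $\Delta>0$. Then $Y\to+\infty$, so there is $t_1$ with $Y(t_1)>2C_1/v_0$ and $Y'(t_1)>0$. The same inequalities hold for $Z$ at nearby parameters and small $\eta$. After $t_1$ we have $Z''\ge v_0Z/2$. Thus $Z$ grows exponentially, and

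$$Z'^2\ge\tfrac{v_0}2\big(Z^2-Z(t_1)^2\big).$$

So $y$ reaches $2$ at a time $t_2=O(\log(1/\eta))$, which precedes $\eta^{-1/2}$. Since $t_2\to\infty$ as $\eta\to0$, the last display gives $c_g(t_2)\ge\sqrt{2v_0}-o(1)$. At $t_2$, the gate has $f_g>0$ and dominates the rival and all bystanders. It wins by Lemma A.1.

If $\Delta<0$, apply the same argument to $-Z$. The gate reaches $y=-2$ with $c_g\le-\sqrt{2v_0}+o(1)$, and again wins.

(ii) The quadrants $\{y,c_g>0\}$ and $\{y,c_g<0\}$ are open and forward invariant. The points of the path whose trajectories enter them form two disjoint open sets. By the proof of (i), each set contains one endpoint. Connectedness gives a point in neither. There $f_g\le0$ at all times, so the gate is bounded.

If $\operatorname{Re}z_d\ge\beta/2$, then at time zero $f_d>0$ and the rival dominates every bystander. It wins by Lemma A.1.

If $z_d=-\beta$, there are no bystanders and $a_d=b_d$. While $c_d\le0$, we have $r\in[\frac12,1]$ and

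$$(c_d^2-u_-a_d^2)'=2(u-u_-)a_d^2c_d\le0 .$$

Hence $c_d'\ge u_-a_d^2\ge\eta^2(u_--\beta^2)>0$. So $f_d$ becomes positive, and Lemma A.1 applies. □

### B.2 From finite witnesses to error floors

**Lemma B.2.** *Let $\mathcal X$ be a finite set of starts with equal masses, each lying in an open basin from (F1). If no $k$-bit rule is correct on all of $\mathcal X$, then $\mathrm{err}_k^*(\omega)>0$.*

*Proof.* Fix $X^0\in\mathcal X$. For each summand and each triple of blocks it takes in $\mathcal X$, choose orthogonal maps, one per layer, sending the corresponding blocks of $X^0$ to that triple. They exist because the masses agree. For $X\in\mathcal X$, these maps assemble into a volume-preserving isometry $O_X$ with $O_XX^0=X$.

There is a neighborhood $\mathcal U$ of $X^0$ such that $S_\omega(O_XY)=S_\omega(X)$ for all $Y\in\mathcal U$ and $X\in\mathcal X$. For fixed $Y$, the states $O_XY$ have equal masses, and a sector's blocks in $O_XY$ are a function of its blocks in $X$. A rule correct on all these states would thus induce a rule correct on $\mathcal X$.

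Every rule therefore errs on at least one $O_XY$. Integrating over $Y\in\mathcal U$ bounds its error below by $\mathbb P[\mathcal U]/|\mathcal X|$. □

Choosing $Y$ outside finitely many null sets also excludes nonmeasurable rules that are correct almost everywhere.

### B.3 The witnesses

**Step 1: if $K\ge3$, at least $K-2$ bits are needed.** Take one channel in each sector: a gate, a rival and $K-2$ bystanders. Set every $z_i=\beta$. Reflecting bystander $j$, that is, replacing $z_j$ by $-\beta$, changes $\Delta$ by $\alpha m_j\beta/32\ne0$.

Let $q$ range over a closed interval centered at $\alpha F$, so short that every single reflection gives $\Delta\ne0$ throughout. For small $\eta$, Lemma B.1 gives a start $X$ at which the rival wins, while the gate wins after any single reflection.

If $k<K-2$, some bystander never speaks on $X$. Reflecting it preserves the masses and the transcript, and hence the scores of the gate and the rival. The rule is wrong at one of the two starts. Lemma B.2 applies to $X$ and its $K-2$ reflections.

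**Step 2: equality patterns.** An *$n$-pattern* is a family $X^{il}$, $1\le i,l\le n$, of starts with equal masses and the following properties:

- the index $i$ determines the blocks of the rival's sector;
- the index $l$ determines the blocks of one other sector, and all remaining blocks are fixed;
- the rival wins if $i=l$, and the gate, which lies in a different sector from the rival, wins otherwise.

Suppose a rule is correct on an $n$-pattern, and that $X^{ii}$ and $X^{ll}$ have the same transcript for some $i\ne l$. By induction on the rounds, $X^{il}$ and $X^{li}$ have that transcript too. Let $d_i$ be the rival's score in row $i$, and let $g_l$ be the gate's score in column $l$. Order scores strictly by using the tie priority. Correctness gives

$$d_i\succ g_i\succ d_l\succ g_l\succ d_i,$$

which is impossible. So $2^k\ge n$. By Lemma B.2, an $n$-pattern implies $\mathrm{bits}(G,\omega)\ge\log_2n$.

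**Step 3: constructing patterns.** In a continuous sector, $\operatorname{Re}z$ can range over $[-\beta,\beta]$ at fixed masses. If $\mathbb D_j\ne\mathbb R$, move $z$ along a semicircle of radius $\beta$. Otherwise take $z$ real and put the remaining output mass in an inert channel of the same sector. Likewise, a gate in a matrix sector can have $q$ range over any bounded interval at fixed masses, for small $\eta$: add an inert channel with $c^2=2\psi(0)^2-c_g^2$.

We use two arrangements, each with a column parameter $p$.

(a) *The gate lies in a matrix sector, the rival lies in another sector, and there are no bystanders.* Put $p=q$. If the rival's sector is continuous, choose any $n$ distinct values of $\operatorname{Re}z_d$ in $[\beta/2,\beta]$ as rows. If it is a sign sector, choose the two rows $z_d=\pm\beta$.

(b) *The rival and a single bystander $j$ lie in two continuous sectors, and the gate lies in a third sector.* Put $p=\operatorname{Re}z_j$ and $q=\frac34\alpha m_d\beta$. Choose $n$ distinct values of $\operatorname{Re}z_d$ sufficiently close to $\frac34\beta$ as rows.

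In row $i$, $\Delta$ is a nonconstant affine function of $p$. Its zero $p_i$ is interior to the allowed range, and the $p_i$ are distinct. Choose disjoint closed intervals centered at the $p_i$.

For small $\eta$, Lemma B.1(ii) gives a point of the $i$th interval at which the rival wins in row $i$. Use that point as column $i$. By Lemma B.1(i), the gate wins in row $i$ throughout every other interval. This is an $n$-pattern.

### B.4 Proofs of Theorem 3.1(i) and Theorem 4.1

Suppose $K\le2$ and there is no matrix sector. Then $|G|\le1+4+4=9$. The non-Abelian groups of this size are $S_3$ and $D_4$, which have matrix sectors, and $Q_8$, which has $K=4$. So $G$ is Abelian, its sectors have dimension at most two, and $|G|\le5$. Since $C_2\times C_2$ has $K=3$, the group $G$ is cyclic.

With (F3), this shows that every group outside the four exceptions either has $K\ge3$, or has $K=2$ and a matrix sector. Step 1 in the first case, and arrangement (a) in the second, give

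$$\mathrm{bits}(G,\omega)\ge\max(1,K-2).$$

Together with (F2), this proves Theorem 3.1(i).

If two sectors are continuous, then $n$-patterns exist for every $n$, by (a) when $K=2$ and by (b) when $K\ge3$. This proves Theorem 4.1(i).

For the upper bound in Theorem 4.1(ii), single out one sector so that all the others are sign sectors. Each of the others announces the sign of $a_jb_jc_j$. Reversing two coefficients of a sign sector, or any trivial coefficient, is a symmetry of (1) that preserves labels; compare Anonymous (2026, Remark F.4). The singled-out sector can therefore compute $S_\omega$.

It uses $\lceil\log_2(K-1)\rceil$ bits to name another sector, choosing the winner if the winner is another sector. The named sector scores $1$, and the remaining sign sectors score $0$. The singled-out sector scores $2$ if it wins and $-1$ otherwise. This rule is exact. □

## C EXACT INDEPENDENT SCORES ON $C_4$ AND $C_5$

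This appendix proves Theorem 3.1(ii).

### C.1 Reduction to monotonicity

On these groups each sector is a single channel, so (2) describes the whole flow. We allow both channels to be complex. The enlarged system contains $C_4$ as an invariant subsystem. It is still an analytic gradient flow on a product of spheres, so its trajectories converge by the Łojasiewicz inequality and Appendix A applies.

Put

$$\delta_j=\big||a_j|^2-|b_j|^2\big|,\qquad \mu_j=\frac{\rho_j-\delta_j}2,\qquad w_j=|a_jb_j|^2=\frac{\rho_j^2-\delta_j^2}4 .$$

The imbalance $\delta_j$ is constant, and $X_j=(\rho_j,\sigma_j,f_j)$ solves

$$\rho_j'=4f_j,\qquad \sigma_j'=2uf_j,\qquad f_j'=uw_j+\sigma_j\rho_j . \tag{6}$$

The quantity $h_j=\sigma_jw_j-f_j^2\ge0$ is also constant.

Fix the masses, with all six channel masses positive, and number the channels so that

$$\delta_1\le\delta_2 .$$

Fix $f_1(0)$. The remaining datum is $x=f_2(0)\in[-\bar x,\bar x]$, where $\bar x=|a_2b_2c_2|(0)$. A channel with two zero coordinates is at rest. By uniqueness no such state is reached, so $\rho_j>0$ and $f_j'>0$ throughout.

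If $|x|<\bar x$, then $r'>0$ at some time. Otherwise $r\le1$, so $\sigma_2\le1/m_2$ and $w_2\ge m_2h_2>0$. The solution would stay in a compact subset of $\{r>0\}$ forever, while $f_2'$ stayed bounded away from zero. This is impossible. By (5), we may therefore define

$$L(x)=\lim_{t\to T}\frac{\rho_2}{\rho_1+\rho_2}\in\{0,\tfrac12,1\}.$$

Let $I_j\subseteq[-\bar x,\bar x]$ be the set on which channel $j$ wins. A winner eventually dominates with strict inequalities. By Lemma A.1, $I_j$ is therefore relatively open.

**Proposition C.1** (The more imbalanced sector is monotone)**.** *There is $\varepsilon_0>0$, depending only on $m_1$ and $m_2$, such that $L$ is nondecreasing on $(-\bar x,\bar x)$ whenever $|\varepsilon|\le\varepsilon_0$.*

*Proof of Theorem 3.1(ii).* By the proposition and openness, $I_1$ lies to the left of $I_2$. Give sector 2 the score $x$. Give sector 1 the score

$$\Theta=\tfrac12(\sup I_1+\inf I_2),$$

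with $\sup\emptyset=-\bar x-1$ and $\inf\emptyset=\bar x+1$. Openness gives $x<\Theta$ on $I_1$ and $x>\Theta$ on $I_2$, including at the endpoints.

The numbering depends only on the masses, and $\Theta$ depends only on the masses and $f_1(0)$. It is measurable because the supremum and infimum may be taken over rational multiples of $\bar x$. This is the required sector-local rule. □

Since $L$ is locally constant on $I_1\cup I_2$, it remains to show that it is nondecreasing near each point where $L=\frac12$.

### C.2 An exact order in the positive phase

**Lemma C.2.** *Let $X$ and $\widetilde X$ be solutions with the same $r_0,\delta_1,\delta_2$. Suppose that, at a common value of $r$, both have $f_1,f_2>0$, and that $\widetilde X_2>X_2$ and $\widetilde X_1<X_1$. Then $\widetilde L\ge L$.*

*Proof.* Along both solutions $r$ increases to infinity. Use it as the independent variable, so that $u$ is common to both. Then

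$$\frac{d\rho_j}{dr}=\frac{f_j}{m_1f_1+m_2f_2},\qquad \frac{d\sigma_j}{dr}=\frac u2\frac{d\rho_j}{dr},\qquad \frac{d(f_j^2)}{dr}=\frac{uw_j+\sigma_j\rho_j}2\,\frac{d\rho_j}{dr}.$$

While the order holds, these three derivatives are larger for $\widetilde X$ when $j=2$ and smaller when $j=1$. The gaps in $\rho_j$, $\sigma_j$ and $f_j^2$ therefore widen, and the order persists. □

### C.3 Bounds along a tied trajectory

Fix $x$ with $L(x)=\frac12$. From now on, $C$ denotes constants depending only on $m_1$ and $m_2$. A large constant $\Lambda$ is fixed in Section C.5, and $|\varepsilon|$ is then taken small in terms of $\Lambda$. Put

$$\theta=T-t,\qquad \nu=\frac1t+\frac1\theta,\qquad N_j=\sqrt{u\rho_j+\sigma_j}.$$

Since $r^{-\omega/4}$ is positive and concave, its logarithmic derivative lies in $[-1/\theta,1/t]$. With (3), this gives

$$|u'/u|\le C|\varepsilon|\nu,\qquad N_j^2\le Cur. \tag{7}$$

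Next we show

$$\sqrt{u\mu_j}\le C\nu\quad\text{always},\qquad \sqrt{u\mu_j}\le C\Big(\frac1{\Lambda t}+\frac1\theta\Big)\quad\text{if }f_j\ge0 . \tag{8}$$

If $f_j(t)\ge0$, consider $[t,t+\ell]$ with $\ell=\min(\Lambda t,\theta/2)$. Otherwise consider $[t-\ell,t]$ with $\ell=\min(t,\theta)/2$. The integral of $\nu$ over this interval is bounded in terms of $\Lambda$, so $u\ge u(t)/2$ on it.

Thus $\mu_j''=2f_j'\ge u(t)\mu_j^2$ on the interval, and $\mu_j$ increases away from $t$. If $\mu_j(t)>0$, this inequality forces blow-up within time $C/\sqrt{u(t)\mu_j(t)}$. That time must exceed $\ell$, which proves (8).

Finally,

$$N_j\theta\to\frac{2\sqrt{\omega+1}}{\omega}\quad\text{as }t\to T,\qquad N_j\theta\ge1.7\quad\text{for }t\ge T/3 . \tag{9}$$

The limit follows from (4) and (5), and is close to $\sqrt3$. For the inequality, $(N_j^2)'=6uf_j+u'\rho_j$, and $uf_j\le(N_j^2/3)^{3/2}$ by the arithmetic–geometric mean inequality. So for $t\ge T/3$,

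$$\theta\,\big(\log (N_j\theta)\big)'\le N_j\theta/\sqrt3-1+C|\varepsilon| .$$

A value of $N_j\theta$ below $1.7$ would keep decreasing, contrary to the limit.

Let $t_*\in(0,T)$ be the first time at which

$$\theta\le\Lambda t,\qquad N_1\theta\le\Lambda^2,\qquad N_2\theta\le\Lambda^2. \tag{10}$$

It exists by (9).

### C.4 The direct effect

Write $Z_j=(\xi_j,\zeta_j,\phi_j)=\partial_xX_j$ and $v=\partial_x\log u=\varepsilon(m_1\xi_1+m_2\xi_2)/r$. Differentiating (6) gives

$$\xi_j'=4\phi_j,\qquad \zeta_j'=2u(\phi_j+f_jv),\qquad \phi_j'=\Big(\frac{u\rho_j}2+\sigma_j\Big)\xi_j+\rho_j\zeta_j+uw_jv . \tag{11}$$

Initially $Z_1=0$ and $Z_2=(0,0,1)$. Hence $\xi_2\sim4t$ and $Z_1=O(t^2)$ as $t\downarrow0$.

Let $t_1\in(0,t_*]$ be maximal such that $|\xi_1|\le\xi_2$ on $[0,t_1]$. On this interval $|v|\le C|\varepsilon|\xi_2/r$.

**Lemma C.3.** *On $(0,t_1]$ we have $Z_2\ge0$ and $\xi_2>0$. The growth rate $\kappa=\xi_2'/\xi_2$ satisfies*

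$$\kappa\ge1.1N_2,\qquad \kappa\ge1/t,\qquad \kappa\ge1.8/\theta,\qquad \nu\le2\kappa . \tag{12}$$

*Proof.* Consider the maximal initial interval on which $\xi_2>0$ and $\kappa>1.1N_2$. There

$$|f_2v|\le C|\varepsilon|N_2\xi_2\le\kappa\xi_2/4=\phi_2,$$

so $\zeta_2\ge0$. Then (11) gives $\xi_2''\ge(2-C|\varepsilon|)N_2^2\xi_2\ge1.95N_2^2\xi_2$.

Convexity yields $\kappa\ge1/t$, and this is at least $2/\theta$ when $t\le T/3$. For $t\ge T/3$, (9) gives $\kappa\ge1.8/\theta$. So (12) holds on the interval.

If $\kappa=1.1N_2$ at its right endpoint, then at that point

$$\frac{\kappa'}\kappa\ge\Big(\frac{1.95}{1.1}-1.1\Big)N_2>0.67N_2,\qquad \frac{N_2'}{N_2}\le\frac{N_2}{\sqrt3}+C|\varepsilon|\kappa\le0.6N_2 .$$

Thus $\kappa/N_2$ is strictly increasing there, a contradiction. □

### C.5 The rival's response

In this subsection we omit the subscript $1$ on channel quantities. We describe the response by a time shift $\tau$ and a change of balance $e$:

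$$\tau=\phi/f',\qquad e=\zeta/u-\xi/2 .$$

Put $\chi=uw/f'\in[0,1]$. Since $h_1$ does not depend on $x$, we have $w\zeta+\sigma\rho\xi/2=2f\phi$. Equivalently,

$$\xi=4f\tau-2\chi e. \tag{13}$$

From (6) and (11), $f''=4fN^2+u'w$ and $\phi'=N^2\xi+u\rho e+uwv$. Substitution gives

$$e'=2fv-\frac{u'}u\Big(e+\frac\xi2\Big),\qquad \tau'=\frac{u\rho-2\chi N^2}{f'}\,e+\chi\Big(v-\frac{u'}u\tau\Big). \tag{14}$$

Here $\chi N^2\le u\rho+uw/\rho\le\frac54u\rho$, so $|u\rho-2\chi N^2|\le2u\rho$.

**Weights.** Define

$$P^2=\frac{f'}\rho=\sigma+\frac{uw}\rho,\qquad Q=\max\Big(P,\frac{\sqrt{u\delta}}{10}\Big),\qquad g=\Big(3+\frac{\delta^2}{\rho^2}\Big)\frac{uf}{2P^2}.$$

Differentiation gives $P'/P=g+O(|\varepsilon|\nu)$. Since $w/\rho\ge\mu/2$, we have $N^2\le u\delta+4P^2$. Consequently $Q\le N\le11Q$.

The bounds $|f|\le\sqrt{\sigma w}$, $P^2\ge2\sqrt{\sigma uw/\rho}$ and $w\le\rho\mu$ give

$$|g|\le\sqrt{u\rho},\qquad |g|\le\frac{2u\rho}P,\qquad u|f|\le11PQ\sqrt{u\mu}\le C\nu PQ . \tag{15}$$

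Where $Q>P$, we have $u\rho\le1.04\,u\delta_1\le1.04\,u\delta_2\le1.04N_2^2$. This step uses the ordering of the imbalances. By (12) and (15),

$$|g|\le0.93\kappa\quad\text{where }Q>P,\qquad |g|\le22\sqrt{u\mu}\le C\kappa\quad\text{where }Q=P. \tag{16}$$

**Lemma C.4.** *We have $t_1=t_*$. On $(0,t_*]$, both*

$$U=\frac QP\,\frac{|e|}{\xi_2}\qquad\text{and}\qquad V=\frac{\nu PQ}u\,\frac{|\tau|}{\xi_2}$$

*are at most $C|\varepsilon|$.*

*Proof.* We work on $(0,t_1]$. The functions are locally Lipschitz, and derivative bounds are meant almost everywhere.

By (7), (15) and (16),

$$\frac{Q|fv|}{P\xi_2}\le C|\varepsilon|\nu,\qquad \frac{\nu Q|f\tau|}{P\xi_2}=\frac{u|f|}{P^2}V\le C\kappa V .$$

The logarithmic derivative of $Q/P$ is at most $0.93\kappa+C|\varepsilon|\nu$. Thus (13) and (14) give

$$U'\le\kappa\big[-0.07U+C|\varepsilon|(1+U+V)\big]. \tag{17}$$

Since $\nu'/\nu\le1/\theta$ and $PQ\le Cur$, equation (14) also gives

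$$V'\le(\Gamma-\kappa)V+2\nu U+C|\varepsilon|\nu(1+V), \tag{18}$$

where $\Gamma=1/\theta+g$ if $Q>P$, and $\Gamma=1/\theta+2g$ if $Q=P$. We claim that $\Gamma\le0.95\kappa$ before $t_*$ when $\Lambda$ is large.

*Case $\kappa\theta\ge\Lambda$.* Where $Q>P$, (16) gives $\Gamma\le(0.93+1/\Lambda)\kappa$. Where $Q=P$, either $f\le0$ and $g\le0$, or (8) and (16) give $g\le C\kappa/\Lambda$. In both events $\Gamma\le C\kappa/\Lambda$.

*Case $\kappa\theta<\Lambda$.* By (12), $\theta<\Lambda t$ and $N_2\theta<\Lambda$. Since (10) fails, $N_1\theta>\Lambda^2$, so $Q>\Lambda\kappa/11$. On the other hand,

$$u\rho=u\delta_1+2u\mu\le N_2^2+C\nu^2\le C\kappa^2 .$$

Hence $Q=P$ for large $\Lambda$, and (15) gives $|g|\le C\kappa/\Lambda$. So $\Gamma\le(1/1.8+C/\Lambda)\kappa$.

The constants do not depend on $\Lambda$, so we can now fix $\Lambda$ to make the claim true. For $W=U+V/100$ and small $|\varepsilon|$, inequalities (17) and (18) yield

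$$W'\le\kappa\big(-W/50+C|\varepsilon|\big).$$

Thus $(W-50C|\varepsilon|)\,\xi_2^{1/50}$ is nonincreasing. It tends to zero as $t\downarrow0$, because $Z_1=O(t^2)$ keeps $W$ bounded. Therefore $W\le50C|\varepsilon|$.

Finally, (13) and (15) give $|\xi_1|\le C(U+V)\xi_2\le C|\varepsilon|\xi_2<\xi_2$. Maximality of $t_1$ forces $t_1=t_*$. □

### C.6 Proof of Proposition C.1

Suppose the proposition fails. Then there are $\varepsilon_n\to0$ and corresponding points with $L=\frac12$ near which $L$ is not nondecreasing.

**Rescaling.** Let $\theta_*$ and $u_*$ be the values of $\theta$ and $u$ at $t_*$. Use the time $(t-t_*)/\theta_*\in[0,1)$, and rescale

$$(\rho_j,\delta_j,r)\mapsto u_*\theta_*^2(\rho_j,\delta_j,r),\qquad \sigma_j\mapsto\theta_*^2\sigma_j,\qquad f_j\mapsto u_*\theta_*^3f_j,\qquad u\mapsto u/u_* .$$

Rescale the variations in the same way. This preserves (6), (11), $U$ and $V$. Then multiply $(Z_1,Z_2)$ by a positive constant so that the entries of $Z_2$ initially sum to one.

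By (10), $1\le\nu\theta\le\Lambda+1$, so $u\to1$ locally uniformly on $[0,1)$. The initial states are bounded, also by (10). Initially $Z_2\ge0$ by Lemma C.3. Initially $Z_1=O_\Lambda(|\varepsilon_n|)$ by Lemma C.4, because $\zeta_1=u(e+\xi_1/2)$ and $|\phi_1|=\rho_1P^2|\tau|\le N_1^2V\xi_2/\nu$.

**The limiting channels.** Along a subsequence, the initial data and the $\delta_j$ converge. Each channel converges to a solution of (6) with $u=1$, locally uniformly on the part of $[0,1)$ where that solution exists.

In the limit, $|a_j|^2$, $|b_j|^2$ and $|c_j|^2$ differ by constants. Bound (8) therefore excludes blow-up before time $1$, and (9) forces blow-up at time $1$. Conservation of $h_j$ gives $\mu_j'=2f_j\sim2\mu_j^{3/2}$. Hence, for both channels,

$$\mu_j\sim\theta^{-2},\qquad f_j\sim\theta^{-3}. \tag{19}$$

**The limiting variation.** Since $r\ge m_2\rho_2$ is locally bounded below, the terms of (11) containing $v$ disappear in the limit. So $Z_1\equiv0$. The vector $Z_2$ solves an irreducible cooperative linear system from nonzero nonnegative data, and is strictly positive at positive times.

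The vector $X_2'$ solves the same system and is eventually positive. By comparison, $Z_2\ge\tau_0X_2'$ at all late times, for some $\tau_0>0$. In particular, $\tau_2:=\phi_2/f_2'\ge\tau_0$.

The quantities $e_2=\zeta_2-\xi_2/2$ and $H_2=w_2\zeta_2+\sigma_2\rho_2\xi_2/2-2f_2\phi_2$ are constant in the limit. They give

$$\xi_2=\tau_2\rho_2'+\frac{2(H_2-w_2e_2)}{f_2'}=\tau_2\rho_2'+O(1),\qquad \zeta_2=\tau_2\sigma_2'+O(1).$$

So $Z_2=(1+o(1))\,\tau_2X_2'$ in each entry as $\theta\to0$. By (19),

$$\tau^\circ:=\frac{m_1\xi_1+m_2\xi_2}{m_1\rho_1'+m_2\rho_2'}=\Big(\frac{m_2}{m_1+m_2}+o(1)\Big)\tau_2 .$$

At some fixed time before $1$, we therefore have

$$f_1,f_2>0,\qquad Z_2-\tau^\circ X_2'>0,\qquad Z_1-\tau^\circ X_1'<0 . \tag{20}$$

**Return to the coupled flow.** The strict inequalities (20) hold at that time for all large $n$. Fix such an $n$. Since $r'>0$ there, trajectories with nearby $x$ cross the same level of $r$ transversally. The derivative in $x$ of the crossing state is $Z_j-\tau^\circ X_j'$.

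On a neighborhood of the given point, the crossing state of channel 2 is thus strictly increasing in $x$, and that of channel 1 is strictly decreasing. By Lemma C.2, $L$ is nondecreasing on this neighborhood. This contradicts the choice of the points, and proves Proposition C.1 and Theorem 3.1(ii). □
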